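\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\begin{document}

\title{\LARGE{\bf The Price of Fixed-Time Convergence for Nonconvex-Nonconcave Min-Max Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The settling time of a saddle-point dynamics can be shortened at will by running it faster. This paper determines two costs that no such speed-up can change, for min-max problems that satisfy the two-sided Polyak-{\L}ojasiewicz (PL) inequality with moduli $\mu_1,\mu_2$ and have mixed derivative bounded by $c$. Let $\rho=c/\sqrt{\mu_1\mu_2}$ and let $\Delta$ bound the initial duality gap. First, the optimal worst-case trajectory length is $\Theta((1+\rho)\sqrt\Delta)$. An explicit first-order dynamics attains it within a user-defined time for every $c$, and no deterministic dynamics based on local information does better, whatever its memory. Under strong convexity-concavity, the factor $\rho$ disappears. Second, for $\rho$ above a universal constant, reaching gap $\varepsilon$ takes $\Theta(\rho^2\log(\Delta/\varepsilon))$ rounds of communication between the players, however much local work they do in each round. Thus, the quadratic dependence on the coupling in existing rates cannot be accelerated.
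\end{abstract}

\section{Introduction}
We consider the min-max problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\max_{y\in\R^m}F(x,y)
\end{equation}
for a function $F$ that may be neither convex in $x$ nor concave in $y$. Such problems describe zero-sum games, robust estimation and adversarial training. A standard substitute for convexity-concavity is the two-sided PL inequality \cite{yang}, under which every stationary point is a global saddle point. Garg and Baranwal \cite{gb} observed that, in continuous time, this class can be analyzed using only a bound $c$ on the mixed derivative of $F$. For weak coupling, $c<\min\{\mu_1,\mu_2\}/2$, they designed a saddle-point dynamics (SPD) that converges in a fixed time.

Much is now known about particular algorithms under strong coupling. The nominal SPD can cycle \cite{mourrat}. Separating the time scales of the players restores convergence \cite{yang,doan}, and descent-ascent needs a quadratic time-scale ratio on nonconvex-PL problems \cite{ha}. The authors in \cite{talda} obtain two-sided PL rates that isolate $c$, and these are quadratic in $c$. In contrast, for convex-concave problems the optimal number of communication rounds is linear in $c$ \cite{luo}. The PL lower bounds in \cite{yue,pan} concern minimization or a one-sided PL condition, and they count gradients in terms of the Lipschitz constant of the full gradient. They leave open whether coupling is intrinsically more expensive under the two-sided PL inequality, or whether better dynamics have been missed.

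Settling times cannot decide this, because they change when time is reparameterized (see also \cite{mj}). The length of the trajectory does not. Length is the measure of complexity for analog computation in \cite{bgp}, and it is studied for gradient flows in \cite{gupta}. It also determines the speed and energy needed to meet a deadline.

We find the optimal length, and the optimal number of rounds, up to universal constants. The upper bounds come from familiar techniques. The main contribution is the pair of lower bounds, which hold for all deterministic local methods. To our knowledge, they are the first such bounds in terms of the coupling for two-sided PL problems.

\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: The Euclidean norm is $\|\cdot\|$, and $t_\pm=\max\{\pm t,0\}$. We write $z=(x,y)$ and
\[
\Phi(x)=\sup_yF(x,y),\qquad \Psi(y)=\inf_xF(x,y).
\]
The duality gap $V(z)=\Phi(x)-\Psi(y)\ge0$ vanishes exactly at the global saddle points, which need not be isolated. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide universal constants only.

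\begin{Definition}[\textbf{Two-sided PL inequality} \cite{yang}]
$F$ satisfies the two-sided PL inequality with moduli $\mu_1,\mu_2>0$ if, at every point,
\[
\|\nabla_xF\|^2\ge2\mu_1(F-\Psi),\quad \|\nabla_yF\|^2\ge2\mu_2(\Phi-F).
\]
\end{Definition}

Lengths are measured in the norm $\|z\|_\mu^2=\mu_1\|x\|^2+\mu_2\|y\|^2$, which does not depend on the units of $x$ and $y$.

\begin{Definition}[\textbf{Local method}]\label{def:local}
A local method assigns to each $F$ in a given class a continuous curve $z^F:[0,\infty)\to\R^n\times\R^m$ with $z^F(0)=0$, such that $z^{\tilde F}=z^F$ on $[0,t]$ whenever $\tilde F=F$ on a neighborhood of $z^F([0,t])$.
\end{Definition}

This covers every deterministic system with unique forward solutions that is driven by values and derivatives of $F$ along its trajectory. It may have internal states, delays, switching or time-varying gains, and may know all constants of the class.

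\begin{Definition}[\textbf{Protocol}]\label{def:prot}
Let $V(0)\le\Delta$. In each round, a protocol with budget $B$ announces at most $B$ points $(x^i,y^i)$. It then traces, one after another, at most $B$ curves of length at most $B\sqrt\Delta$, with arbitrary starting points. Each curve lies in a slice $\R^n\times\{y^i\}$ or $\{x^i\}\times\R^m$. After the last round it outputs a point. All its choices are deterministic and local as in Definition \ref{def:local}: they depend only on the restrictions of $F$ to the slices, near the curves traced so far.
\end{Definition}

In words, each player works against strategies that the other has announced, as in \cite{luo}. A partial-gradient query is a curve of length zero.

\begin{Problem}
Design a dynamics that solves \eqref{eq:prob} within a user-defined time for arbitrary coupling. Determine the least worst-case length of a local method, and the least worst-case number of rounds of a protocol.
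\end{Problem}

We use two known results.

\begin{Lemma}[\cite{polyakov}]\label{lem:fxts}
If $U(t)\ge0$ satisfies $\dot U\le-pU^\alpha-qU^\beta$ with $p,q>0$ and $0<\alpha<1<\beta$, then $U(t)=0$ for $t\ge\frac1{p(1-\alpha)}+\frac1{q(\beta-1)}$.
\end{Lemma}

\begin{Lemma}[see \cite{karimi}]\label{lem:flow}
Let $f$ have a locally Lipschitz gradient with $\|\nabla f\|^2\ge2(f-\inf f)$. Then the gradient flow from $x$ converges to a minimizer, and its length is at most $\sqrt{2(f(x)-\inf f)}$.
\end{Lemma}
\noindent Indeed, $\sqrt{2(f-\inf f)}$ decreases along the flow at rate at least $\|\nabla f\|$.

\section{Main results}
\begin{Assumption}\label{as}
$F$ has a locally Lipschitz gradient and satisfies the two-sided PL inequality with moduli $\mu_1,\mu_2$. The maps $\nabla_xF(x,\cdot)$ and $\nabla_yF(\cdot,y)$ are $c$-Lipschitz for all $x,y$.
\end{Assumption}

\begin{Remark}
This is the setting of \cite{gb} without the upper bound on $c$. In the variables $\sqrt{\mu_1}x,\sqrt{\mu_2}y$, both moduli equal $1$, the norm $\|\cdot\|_\mu$ is Euclidean, and $c$ becomes
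\[
\rho=c/\sqrt{\mu_1\mu_2}.
\]
All upper bounds are proved in these variables.
\end{Remark}

We first combine the normalization of \cite{gp,gb} with two time scales and a Lyapunov function of the type used in \cite{yang,doan}. Let $r=1+4\rho^2$ and $\Xi=\|\nabla_xF\|^2/\mu_1+r\|\nabla_yF\|^2/\mu_2$. Given $T>0$, consider
\begin{equation}\label{eq:spd}
\begin{bmatrix}\dot x\\ \dot y\end{bmatrix}
=\frac{16}{T}\left(\Xi^{-1/4}+\Xi^{1/4}\right)
\begin{bmatrix}-\nabla_xF/\mu_1\\ r\nabla_yF/\mu_2\end{bmatrix},
\end{equation}
with the right-hand side extended continuously by zero where $\Xi=0$.

\begin{Theorem}\label{thm:up}
Under Assumption \ref{as}, every solution of \eqref{eq:spd} reaches a saddle point by time $T$ and stays there. Its length is at most $4\sqrt{2(1+4\rho^2)V(z(0))}$.
\end{Theorem}
\begin{proof}
Write $p=\nabla_xF$ and $q=\nabla_yF$. If $\bar y$ maximizes $F(x,\cdot)$, then $\|\nabla_yF(x',\bar y)\|\le\rho\|x'-x\|$, so the PL inequality gives
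\begin{equation}\label{eq:sand}
0\le\Phi(x')-F(x',\bar y)\le\tfrac12\rho^2\|x'-x\|^2 .
\end{equation}
Thus $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_xF(x,\bar y)$. Lemma \ref{lem:flow} provides such a $\bar y$ with $\|\bar y-y\|\le\|q\|$, so $\|\nabla\Phi-p\|\le\rho\|q\|$.

Let $U=(\Phi-\inf\Phi)+(\Phi-F)\ge0$. Since $\inf\Phi\ge\Psi$, we have $U\le2V$ and $U\le\frac12\|p\|^2+\|q\|^2\le\Xi$. If $U=0$, then $q=0$ and $p=\nabla\Phi=0$, so $V=0$. With $\gamma$ denoting the scalar gain in \eqref{eq:spd},
\[
\dot U\le\gamma\left(-\|p\|^2+2\rho\|p\|\|q\|-r\|q\|^2\right)\le-\tfrac12\gamma\Xi .
\]
While $U>0$, it follows that $\|\dot z\|\le\gamma\sqrt{r\Xi}\le-2\sqrt r\,\dot U/\sqrt U$. Integration gives the length bound and excludes finite escape. Also $\dot U\le-\frac8T(U^{3/4}+U^{5/4})$, so $U=0$ from time $T$ on by Lemma \ref{lem:fxts}. Solutions are forward unique, since the field is locally Lipschitz where $U>0$ and a solution is constant once $U=0$.
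\end{proof}

The first main result shows that no design improves on this length by more than a constant factor.

\begin{Theorem}\label{thm:len}
There is a universal $\gamma_0>0$ with the following property. For all $\mu_1,\mu_2,\Delta>0$ and $c\ge0$, there is a dimension $n=m=O(1+\rho^3)$ such that, for every local method, some $F$ satisfying Assumption \ref{as} and $V(0)\le\Delta$ has $V(z^F(t))>\Delta/4$ as long as the length traveled is less than $\gamma_0(1+\rho)\sqrt\Delta$.
\end{Theorem}

\begin{Remark}
A method that always meets a deadline $T$ therefore needs, in the worst case,
\[
\sup_t\|\dot z\|_\mu\gtrsim\frac{(1+\rho)\sqrt\Delta}{T},\quad
\int_0^T\!\|\dot z\|_\mu^2\,dt\gtrsim\frac{(1+\rho^2)\Delta}{T}.
\]
Following the orbit of \eqref{eq:spd} at the constant speed $4\sqrt{2r\Delta}/T$ attains both bounds.
\end{Remark}

The second main result identifies the optimal linear rate per round.

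\begin{Theorem}\label{thm:rounds}
Consider the functions that satisfy Assumption \ref{as} and $V(0)\le\Delta$, and let $0<\varepsilon\le\Delta/4$.

(i) A protocol with budget $2$ outputs a point with $V\le\varepsilon$ after $O((1+\rho^2)\log(\Delta/\varepsilon))$ rounds.

(ii) There are universal $\rho_0,\gamma_1>0$ such that, for $\rho\ge\rho_0$, every finite $B$ and all sufficiently large $n=m$, every protocol with budget $B$ that guarantees $V\le\varepsilon$ uses at least $\gamma_1\rho^2\log(\Delta/\varepsilon)$ rounds on some function.
\end{Theorem}
\noindent Both theorems are proved in Appendix \ref{app:proofs}, using a function that is built in Appendix \ref{app:build} and analyzed in Appendix \ref{app:pl}.

\begin{Remark}
The function starts from a \emph{chain} of $N\asymp\rho^2$ coordinates that are discovered one at a time, as in \cite{carmon,yue}. Consecutive links are separated by \emph{gates} that the opponent must open, an idea from one-sided min-max lower bounds \cite{zhang,pan}. Each gate costs a round and a move of order $1/\rho$. Each player gets a chain, since otherwise the problem could be solved from the other side.

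The difficulty is that a player must have a large gradient against \emph{every} opposing strategy, including one that keeps the gates shut, unless the player is already at a best response. This gradient is supplied by a \emph{race}, a smooth version of the game of naming the larger number, in the spirit of the hidden paths of \cite{hpv}. Two \emph{keys}, revealed late, lead to a true saddle point and unlock a smaller copy of the whole game.
\end{Remark}

\section{Case studies}
We discuss two classes analytically. The first is robust least squares, $F(x,y)=\|Ax-y\|^2-\lambda\|y-y_0\|^2$ with $\lambda>1$. If $\sigma$ is the smallest nonzero singular value of $A$, then $\mu_1=2\sigma^2$, $\mu_2=2(\lambda-1)$ and $c=2\|A\|$. Hence $\rho=\|A\|/(\sigma\sqrt{\lambda-1})$. The weak-coupling condition of \cite{gb} forces $\rho<1/2$ and so $\lambda>5$, whereas Theorem \ref{thm:up} applies for every $\lambda>1$.

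The second class shows that the cost in Theorem \ref{thm:len} is caused by the loss of convexity.

\begin{Proposition}
On the functions in Assumption \ref{as} that are $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$, a local method reaches the saddle point at time $T$ with length at most $\sqrt{8V(0)}$, for every $c$.
\end{Proposition}
\begin{proof}
Let $z_\lambda$ be the saddle point of $F+\frac\lambda2(\|x\|^2-\|y\|^2)$, and follow this classical regularization path with $\lambda=(T/t-1)_+$. The method is local, because $z_\lambda$ is the unique solution of $(\nabla_xF,-\nabla_yF)(z)+\lambda z=0$. Strong convexity-concavity gives
\[
(\lambda+\tfrac12)\|z_\lambda\|^2\le F(0,y_\lambda)-F(x_\lambda,0)\le V(0).
\]
Strong monotonicity gives $(1+\lambda)\|z_\lambda-z_{\lambda'}\|\le|\lambda-\lambda'|\,\|z_{\lambda'}\|$. So the length is at most $\sqrt{V(0)}\int_0^\infty(\lambda+\frac12)^{-3/2}d\lambda=\sqrt{8V(0)}$.
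\end{proof}

\section{Conclusions}
Fixed-time convergence under the two-sided PL inequality is possible for every coupling. Its price is a trajectory length proportional to $1+\rho$, and strongly coupled players need order $\rho^2$ rounds per digit of accuracy. Our lower bounds concern deterministic methods in high dimension, and the hard functions are $C^{1,1}$ with non-isolated saddle points. We have not treated randomized methods, fixed dimension or higher smoothness.

\appendices

\section{Construction of the hard function}\label{app:build}
Fix an odd $N\ge3$, a dimension $d\ge3N$, and $\delta=1/(10\sqrt N)$. Let
\[
b(t)=\tfrac12+\tfrac1\pi\arctan t .
\]
Let $S(t)=3t^2-2t^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Then $0\le S'\le3/2$, and $S'\ge\sqrt S$ wherever $S\le1/2$.

Call a map \emph{regular} if its norm, the norm of its derivative and the Lipschitz constant of its derivative are all $\lesssim1$. Bounds on second derivatives are meant in this Lipschitz sense. We use the standard inequality
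\begin{equation}\label{eq:self}
\|\nabla f\|^2\le2Lf\quad\text{if $f\ge0$ and $\nabla f$ is $L$-Lipschitz.}
\end{equation}

\subsection{The race}
Let $\nu\in\R^{N+1}$. Odd coordinates belong to the minimizer and even ones to the maximizer. For $1\le j\le N$ put $\bar\nu_j=(\nu_j-\delta)_+$ and $a_j=1-\exp(-\bar\nu_j^2)$, and let $a_0=1$. For $0\le j\le N$ define
\begin{gather*}
Q_j=\prod_{i=j+1}^N(1-a_i),\quad m_j=a_jQ_j,\quad \lambda_j=\sqrt{a_j+\delta^2},\\
\beta_j=b\Big(\frac{\nu_{j+1}}{\lambda_j}\Big),\qquad
\Lambda(\nu)=\sum_{j=0}^N(-1)^jm_j\Big(1-\frac{\beta_j}{100}\Big).
\end{gather*}
Note that $\sum_{i\le j}m_i=Q_j$, so the weights $m_j$ sum to one. The next lemma says that a player who is not clearly winning has a gradient of constant size.

\begin{Lemma}\label{lem:race}
$\Lambda$ is regular and nondecreasing in $\nu_{N+1}$, and $|\Lambda|\le1$. Let $\sigma\in\{-1,1\}$ and $\sigma\Lambda(\nu)<3/4$. If $\sigma=1$, assume also that $|\nu_{N+1}|\le3$. Then there is a set $I$ of indices $i$, each with $(-1)^i=\sigma$ and $\sigma\partial_i\Lambda\ge0$, such that
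\[
\sum_{i\in I}\big(\sigma\partial_i\Lambda+(\nu_i+\delta)_-\big)^2\gtrsim1 .
\]
\end{Lemma}
\begin{proof}
The monotonicity and the bound $|\Lambda|\le1$ are immediate. We have $|a_j'|\le2\sqrt{a_j}$ and $|a_j''|\lesssim1$, so $|\lambda_j'|\le1$ and $|\lambda_j''|\lesssim1/\lambda_j$. The first and second derivatives of $\beta_j$ are therefore $O(\lambda_j^{-1})$ and $O(\lambda_j^{-2})$. Those of $a_j(1-\beta_j/100)$ are $O(\sqrt{a_j})$ and $O(1)$. Both derivatives of $Q_j=\exp(-\sum_{i>j}\bar\nu_i^2)$ are $O(\sqrt{Q_j})$.

Take a unit direction, and let $n_j$ be the norm of its coordinates $j,j+1$. Along it, the first two derivatives of $\Lambda$ are
\[
\lesssim\sum_j\big(n_j^2+n_j\sqrt{m_j}+a_j\sqrt{Q_j}\big)\lesssim1 .
\]
Here we used $a_j\sqrt{Q_j}\le2(\sqrt{Q_j}-\sqrt{Q_{j-1}})$, with $Q_{-1}=0$. This proves regularity.

If $\sigma=1$ and $a_N\ge0.01$, take $I=\{N+1\}$. Otherwise, call $j$ \emph{opposing} if $(-1)^j=-\sigma$, and let $O_j$ be the total weight of the opposing indices up to $j$. From $\frac34>\sigma\Lambda\ge0.99(1-O_N)-O_N$ we get $O_N>0.12$. Let $I'$ consist of the opposing $j<N$ with $O_j\ge0.02$ and $a_j\ge\delta^2$. The other opposing indices weigh at most $0.01+0.02+N\delta^2=0.04$, so $\sum_{j\in I'}a_j\ge0.08$.

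Let $j\in I'$ and $i=j+1$. We have $\partial_im_i=2\bar\nu_iQ_j$, and $\partial_im_k=-2\bar\nu_im_k$ for $k<i$. Since $|tb'(t)|\le1/(2\pi)$, also $m_i|\partial_i\beta_i|\le2\bar\nu_i/(4\pi)$. Hence
\begin{align*}
\sigma\partial_i\Lambda&\ge2\bar\nu_i(1.99\,O_j-0.011)+\frac{m_jb'(\nu_i/\lambda_j)}{100\lambda_j}\\
&\gtrsim\bar\nu_i+\sqrt{a_j}\,b'(\nu_i/\lambda_j),
\end{align*}
because $Q_j\ge O_j\ge0.02$ and $\lambda_j\le\sqrt{2a_j}$. If $|\nu_i|\le2\lambda_j$, the last term is $\gtrsim\sqrt{a_j}$. Otherwise $\bar\nu_i$ or $(\nu_i+\delta)_-$ is at least $\lambda_j\ge\sqrt{a_j}$. So $I=I'+1$ works.
\end{proof}

\subsection{The gated chain}
For $a\ge0$ and $h\in\R$ let
\[
\psi(a,h)=(a-h)_+^2-2h_-^2+(a+h)_-^2 .
\]
This equals $(a-h)_+^2$ for $h\ge0$, equals $a^2-2ah-h^2$ for $-a\le h\le0$, and equals $2a^2$ for $h\le-a$. So $\psi$ and $\nabla\psi$ vanish at $a=0$, and
\begin{equation}\label{eq:psi}
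\begin{gathered}
0\le\psi\le2a^2,\qquad\partial_a\psi\ge2(a-h_+)_+,\\
\partial_h\psi\le0,\qquad-\partial_h\psi+2h_-\ge\sqrt\psi .
\end{gathered}
\end{equation}
For a chain vector $\zeta\in\R^d$ and gates $h\in\R^N$, put $\alpha_i=S(\zeta_i/\delta-5)$, $o_i=S(h_i/\delta-1)$ and $\alpha_0=o_0=1$. With sums over $1\le i\le N$, and scalars $k,w$, define
\begin{align*}
C(\zeta,h)&=\delta^2\textstyle\sum_i\alpha_{i-1}\big(1-o_{i-1}+o_{i-1}b(\zeta_i/\delta)\big),\\
R(\zeta,h)&=\textstyle\sum_i\psi\big((\zeta_i-\delta)_+,\,h_i+\delta\big),\\
\varphi(\zeta)&=S\big(\tfrac2N\textstyle\sum_i\alpha_i-1\big),\\
J(\zeta,h,k,w)&=C+\varphi\,b(k)+(1+b(-w))R .
\end{align*}
The function $J\ge0$ is nondecreasing in each $\zeta_i$ and in $k$, and nonincreasing in each $h_i$ and in $w$.

Since $N\delta^2=0.01$ and each variable occurs in at most two summands, $C$ and $\varphi$ are regular and $\nabla R$ is $O(1)$-Lipschitz. By \eqref{eq:self}, $\|\nabla_\zeta J\|\le C_0(1+\sqrt R)$ for a universal $C_0\ge1$. Put $M=2\cdot10^5C_0$. On $\|\zeta\|\le2M$, the function $J$ is regular. Fix a universal $\tau>0$ such that $\tau J\le1$ and $6M\tau\|\nabla_\zeta J\|\le1$ there.

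Let $\bar J(\zeta,k)$ be $J$ with all $o_i$ replaced by $1$ and $R$ by $0$. If $\alpha_i(1-o_i)>0$, then $\zeta_i>5\delta$ and $h_i<2\delta$, so the $i$th term of $R$ is at least $\delta^2$. Hence
\begin{equation}\label{eq:Jbar}
0\le J-\bar J\le3R .
\end{equation}

\subsection{One stage}
In a stage, the minimizer owns $\xi\in\R^d$, $g\in\R^N$, the odd race coordinates and a key $k\in\R$. The maximizer owns $\eta\in\R^d$, $h\in\R^N$ and the even race coordinates, of which the last is its key $l=\nu_{N+1}$. The stage also receives inputs $e,f\in[0,1]$ and $\bar w\in[-1,1]$.

Let $\chi$ be regular and nondecreasing, with $|\chi|\le6$ and $\chi(k)=k$ on $[-5,5]$. Let $\upsilon(k)=1-(k-2)_+^2/4$ for $k\le3$, and $\upsilon(k)=(4.5-k)_+/2$ for $k\ge3$. Put
\begin{gather*}
\hat k=e\chi(k),\qquad u=\upsilon(\hat k),\qquad t=-\log u,\\
\hat\xi=e\,\big(1-S(\hat k-3)\big)\big(1-S(\|\xi\|/M-1)\big)\,\xi ,
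\end{gather*}
and define $\hat l,v,t',\hat\eta$ in the same way from $f,l,\eta$. Let
\begin{align*}
E&=S(\hat l-1)(1-b(\hat k))-S(\hat k-1)(1-b(\hat l)),\\
w&=\bar w+ef\,(\Lambda(\nu)+E),\\
\omega&=\big(1-S(\tfrac t{10}-1)S(\tfrac{t'}{10}-1)\big)w+t'-t,\\
\theta&=S(\omega+\tfrac12),\qquad\theta'=S'(\omega+\tfrac12).
\end{align*}
Thus $\theta=0$ if $u=0<v$, and $\theta=1$ if $v=0<u$. Its value at $u=v=0$ will not matter. With $P_1=2-\tau J(\hat\xi,h,\hat k,w)$ and $P_2=2-\tau J(\hat\eta,g,\hat l,-w)$, both in $[1,2]$, the payoff of the stage is
\[
G=\theta u^2P_1-(1-\theta)v^2P_2 .
\]
The inputs passed to the next stage are
\begin{gather*}
e^+=S(10(t-20)),\qquad f^+=S(10(t'-20)),\\
\bar w^+=(1-e^+f^+)(2\theta-1).
\end{gather*}

The map from the inputs and variables to $(G,e^+,f^+,\bar w^+)$ is regular. Only the logarithms need comment. Away from $u=v=0$, the function $\theta$ is locally constant unless $|t-t'|\le3.5$. In that region $u\asymp v$, and derivatives of $\theta$ of order $j\le2$ are $O(u^{-j})$. So $\theta u^2$ and $(1-\theta)v^2$ are regular. The factor $1-e^+f^+$ vanishes when $u,v\le\exp(-20.1)$, so $\bar w^+$ is regular too.

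Finally, the minimizer pays the penalty
\[
W=\tfrac12\,10^{-4}\tau\|\xi\|^2+\textstyle\sum_a(a+\delta)_-^2,
\]
where $a$ runs over its gates, race coordinates and key. The maximizer pays the analogous penalty $W'$.

\subsection{Assembly}
Connect stages $s=0,\dots,K$, starting from $(e,f,\bar w)=(1,1,0)$. Then $|w|\le2$ in every stage. For a universal $q\in(0,1/2]$ chosen below, let
\[
H=\textstyle\sum_{s=0}^Kq^{2s}(G_s+W_s-W_s').
\]
The vector $x$ consists of blocks $x^{s,1},x^{s,2}\in\R^d$. In stage $s$, the vector $\xi$ is $q^{-s}\sqrt N\,x^{s,1}$ written in an orthonormal basis. The other variables of the minimizer are the coordinates of $q^{-s}x^{s,2}$ along orthonormal directions. The same applies to $y$.

Only $\xi_1,\dots,\xi_N$ and $\|\xi\|$ enter $H$, and likewise for $\eta$. So the function is specified by one direction for each scalar variable. We call this choice a \emph{frame}, and write $F^\circ(x,y)$ for the resulting function.

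\section{Properties of the hard function}\label{app:pl}
\begin{Proposition}\label{prop:hard}
For a sufficiently small universal $q$ and every frame, $F^\circ$ satisfies Assumption \ref{as} with a universal modulus $\mu_1=\mu_2=\mu_0>0$ and with $c\lesssim\sqrt N$. Moreover, $V(0)\le6$, and $V\ge2q^{2K}$ wherever both keys of stage $K$ are at most $2$.
\end{Proposition}

We prove the PL inequality for the minimizer. Exchanging the players changes the sign of $H$, apart from the race. Lemma \ref{lem:race} covers both players, and the extra dependence of $\Lambda$ on $l$ is monotone in the maximizer's favor. So the same proof applies to the maximizer.

In one stage, write $R_1=R(\hat\xi,h)$, $R_2=R(\hat\eta,g)$ and $\bar P_2=2-\tau\bar J(\hat\eta,\hat l)$. The quantity $v^2\bar P_2$ depends only on $y$, and by \eqref{eq:Jbar},
\begin{equation}\label{eq:A}
\begin{split}
A&:=G+v^2\bar P_2\\
&=\theta(u^2P_1+v^2P_2)+v^2(\bar P_2-P_2)\in[0,4].
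\end{split}
\end{equation}
Let $D$ be the norm of the gradient of $G+W$ in the minimizer's variables of this stage, with the $\xi$-component multiplied by $\sqrt N$.

\begin{Lemma}\label{lem:stage}
If $e=1$ and $-(1-f)\le\bar w\le-0.98(1-f)$, then $A\lesssim D^2$.
\end{Lemma}
\begin{proof}
\emph{Gates.} If $R_2>0$, then $\hat l<4$ and $v\ge1/4$. If also $\theta\le1/2$, then \eqref{eq:psi} shows that $-\partial_{g_i}(G+W)$ is at least a constant times the square root of the $i$th term of $R_2$. So $D^2\gtrsim R_2$. Next, $\theta>0$ implies $v\lesssim u$. With \eqref{eq:Jbar} and \eqref{eq:A}, this gives $A\lesssim\theta u^2+D^2$ in all cases. It remains to show that $D\gtrsim\sqrt\theta\,u$ when $\theta,u>0$.

\emph{Key.} We have $\partial_wG\ge0$, $\partial_kE\le0$ and $\partial_t\omega\le-0.7$. So every dependence of $G$ on $k$ is nonincreasing, except the one through $\hat\xi$. That one occurs only for $3<k<4$. Since $\|\partial_k\hat\xi\|\le3M$, it contributes at most $\theta u^2/2$ to $\partial_kG$, by the choice of $\tau$. For $k\ge3$ we have $\partial_ku=-1/2$, and therefore
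\[
-\partial_kG\ge0.35\,\theta'u+\theta u-\tfrac12\theta u^2\gtrsim\sqrt\theta\,u .
\]
For $k\le-2$, the penalty gives $D\ge1$. From now on let $-2\le k\le3$, so that $u\ge3/4$.

\emph{Race.} Now $\omega=w+t'-t$, and $\Gamma:=\partial_wG$ satisfies $\theta'+\theta R_1\lesssim\Gamma\lesssim1$. We claim that $D\gtrsim\Gamma$.

If $\hat l\ge1.2$, then $f\ge1/5$ and $-\partial_kw\ge fS(0.2)b'(k)\gtrsim1$, which proves the claim. Otherwise $t'=0$ and $E\le0.11$. Since $\theta>0$,
\[
-\tfrac12<w\le-0.98(1-f)+f(\Lambda+0.11).
\]
This forces $\Lambda>-3/4$ and $f\ge1/5$. For odd $i$,
\[
-\partial_{\nu_i}(G+W)=-\Gamma f\,\partial_i\Lambda+2(\nu_i+\delta)_-,
\]
so the claim follows from Lemma \ref{lem:race}. This finishes the proof if $\theta\le1/2$ or $R_1\ge1$.

\emph{Chain.} Let $\theta\ge1/2$ and $R_1\le1$. Then $\theta u^2\in[1/4,1]$ and
\begin{equation}\label{eq:xi}
-\tau^{-1}\nabla_\xi(G+W)=\theta u^2\,\nabla_\xi\big[J(\hat\xi,h,k,w)\big]-10^{-4}\xi .
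\end{equation}
The map $\xi\mapsto\hat\xi$ is $4$-Lipschitz, so the first term has norm at most $8C_0$. If $\|\xi\|\ge M$, the second has norm at least $20C_0$, and $D\gtrsim1$.

Otherwise $\hat\xi=\xi$ locally. If $\xi_i\ge6\delta$ for all $i\le N$, then $\varphi=1$ and $-\partial_kG\ge\tau b'(k)/4\gtrsim1$. If not, let $i$ be the first index with $\xi_i<6\delta$, so that $\alpha_{i-1}=1$. There are three cases.
\begin{itemize}
\item If $\xi_i\le-6\delta$, coordinate $i$ of \eqref{eq:xi} is at least $6\cdot10^{-4}\delta$, because $J$ is nondecreasing in $\zeta_i$.
\item If $|\xi_i|<6\delta$ and $o_{i-1}\ge1/2$, it is at least $\delta b'(6)/8-6\cdot10^{-4}\delta\ge4\cdot10^{-4}\delta$.
\item If $o_{i-1}<1/2$, then $i\ge2$ and $h_{i-1}<2\delta$. By \eqref{eq:psi}, coordinate $i-1$ is at least $\frac12(\xi_{i-1}-4\delta)-10^{-4}\xi_{i-1}\ge\delta/2$.
\end{itemize}
In each case $D\gtrsim\sqrt N\delta\gtrsim1$.
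\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
\emph{Coupling.} Apply the chain rule to the regular stage maps. For $i,j\le s$, the second derivative of $G_s$ in the variables of stages $i$ and $j$ has norm at most $C_1^{2s-i-j+1}$, with a universal $C_1\ge1$. Take $qC_1\le1/2$. After the scaling by $q^{-s}$, block $(i,j)$ of the Hessian of $H$ is $O(2^{-|i-j|})$. So this Hessian is $O(1)$, uniformly in $K$.

The stage inputs do not depend on any $\xi$ or $\eta$. Each $G_s$ is the sum of a term free of $\eta$ and a term free of $\xi$. All $\xi$--$\eta$ blocks therefore vanish, and scaling these variables by $\sqrt N$ gives $c\lesssim\sqrt N$.

\emph{PL inequality.} Let $A_*=\exp(-41)/100$. We first show that $A_s\lesssim D_s^2$ if $s=0$ or $A_{s-1}<A_*$. If $e_s=f_s=1$, then $\bar w_s=0$ and Lemma \ref{lem:stage} applies. Otherwise $\min\{t_{s-1},t'_{s-1}\}<20.1$, so \eqref{eq:A} gives $\theta_{s-1}\le0.01$. Hence $\bar w_s\le-0.98(1-e_sf_s)$. If $e_s=1$, Lemma \ref{lem:stage} applies again.

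If $e_s<1$, then $t_{s-1}<20.1$. Suppose that $t'_{s-1}>20$. As $\omega$ decreases in $t$ at fixed $w$, we would have $\omega_{s-1}\ge t'_{s-1}-20.1>-0.1$, contradicting $\theta_{s-1}\le0.01$. So $f_s=0$. In stage $s$ this gives $t'=0$, $R_2=0$, $w\le-0.98$ and $\theta=0$. Thus $A_s=0$.

Let $j$ be the first stage with $A_j\ge A_*$, if there is one. The bound just proved covers all $s\le j$, and $\sum_{s>j}q^{2s}A_s\lesssim q^{2j}A_j$. Moreover, \eqref{eq:self} gives $W_s\lesssim\|\nabla W_s\|^2\lesssim D_s^2+A_s$ in every stage. Hence
\[
\mathcal A:=\sum_sq^{2s}(A_s+W_s)\lesssim\sum_sq^{2s}D_s^2,
\]
with a constant independent of $q$. Since $F^\circ-\mathcal A$ depends only on $y$, we have $F^\circ-\Psi\le\mathcal A$.

It remains to account for the effect of each stage on later ones, which does not involve $\xi$. By \eqref{eq:self} applied to $A_j$, the gradient of $F^\circ$ in the stage-$s$ blocks of $x$ has norm at least
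\[
q^sD_s-\sqrt{2C_1}\sum_{j>s}(qC_1)^{j-s}q^j\sqrt{A_j}.
\]
Young's convolution inequality now yields
\[
\|\nabla_xF^\circ\|\ge\Big(\sum_sq^{2s}D_s^2\Big)^{1/2}-O(q)\sqrt{\mathcal A}\gtrsim\sqrt{\mathcal A}
\]
for a small universal $q$.

\emph{Gap.} Since $|G_s|\le2$ and the penalties vanish at $0$, we have $V(0)\le4/(1-q^2)\le6$. If the maximizer sets all its keys to $5$ and everything else to $0$, then all $v_s$ and $W_s'$ vanish. So $\Phi(x)\ge\sum_sq^{2s}u_s^2$. Likewise $\Psi(y)\le-\sum_sq^{2s}v_s^2$. If both last keys are at most $2$, then $u_K=v_K=1$.
\end{proof}

We next describe what local information reveals. Within a stage, give $\xi_i,\eta_i$ \emph{level} $2i-1$, give $g_i,h_i$ level $2i$, and give $\nu_i$ level $i$, for $i\le N$. The keys have level $\infty$. Fix a stage $s$ and $1\le p\le N-1$. Call a variable \emph{current} if it has stage $s$ and level $p$. Call it \emph{hidden} if it has stage $s$ and a higher level, or a later stage.

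\begin{Lemma}\label{lem:hide}
Restrict all hidden variables, and the current variables of one player, to $[-\delta,\delta]$. Then $H$ does not depend on the hidden variables of the other player, except through the norms $\|\xi\|$ or $\|\eta\|$ of each stage.
\end{Lemma}
\begin{proof}
The one-sided penalties vanish on $[-\delta,\delta]$. In stage $s$, each chain has at most $(p+1)/2\le N/2$ nonzero $\alpha_i$ with $i\ge1$, so $\varphi=0$. Also $a_N=0$, $E=0$ and $u=v=1$. Thus the keys do not enter. All later stages have $e=f=0$, so their payoffs do not depend on their own variables.

The remaining hidden variables enter as follows. The variable $\xi_i$ enters only through a term with factor $o_{i-1}$. The variable $h_i$ enters only through a term that vanishes if $\xi_i\le\delta$. The same holds for $\eta_i$ and $g_i$. The variable $\nu_i$ enters only through a term with factor $a_{i-1}$. Each of these terms vanishes when the opponent's variables one level lower are at most $\delta$.
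\end{proof}

\section{Proofs of Theorems \ref{thm:len} and \ref{thm:rounds}}\label{app:proofs}
For the lower bounds, use
\[
F(x,y)=\frac\Delta6F^\circ\Big(\sqrt{\tfrac{6\mu_1}{\mu_0\Delta}}\,x,\ \sqrt{\tfrac{6\mu_2}{\mu_0\Delta}}\,y\Big).
\]
This function has moduli $\mu_1,\mu_2$, gap $V(0)\le\Delta$ and coupling $O(\sqrt{N\mu_1\mu_2})$. For $\rho$ above a universal $\rho_0$, we can choose an odd $N\ge3$ with $N\asymp\rho^2$ such that the coupling is at most $c$. Lengths in $\|\cdot\|_\mu$ are $\sqrt{\mu_0\Delta/6}$ times Euclidean lengths for $F^\circ$. We therefore work with $F^\circ$.

We choose the frame by a resisting-oracle argument \cite{ny,carmon}, recording points and fixing directions as the method runs. A frame is \emph{admissible} if it contains the directions fixed so far and its other directions are orthogonal to all recorded points. New directions are always taken from an admissible frame. So the set of admissible frames only shrinks. It is nonempty as long as $d$ exceeds the number of recorded points by $3N$.

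Let $\ell=q^K\delta/(4\sqrt N)$. A displacement of size $2\ell$ changes each variable by at most $\delta/2$. Along a curve, we record the starting point, and then each first point at distance $\ell$ from the previous record.

\begin{proof}[Proof of Theorem \ref{thm:len}]
For $\rho<\rho_0$, take $F=\frac{\mu_1}2\|x-x^*\|^2-\frac{\mu_2}2\|y\|^2$ with $\mu_1\|x^*\|^2=2\Delta$. Reaching $V\le\Delta/4$ then requires length $\sqrt{\Delta/2}$.

For $\rho\ge\rho_0$, take $K=0$. Start with $p=1$ and fix the directions of level $1$. We maintain two properties: exactly the directions of level at most $p$ are fixed, and all level-$p$ variables have absolute value below $\delta/2$ at every recorded point.

By Lemma \ref{lem:hide}, all admissible frames then give the same function on the balls of radius $2\ell$ around the recorded points. By locality, they give the same trajectory up to the next record. If some level-$p$ variable has absolute value at least $\delta/2$ at the new record, fix the directions of level $p+1$ and increase $p$. The new current variables vanish at all records, so both properties persist.

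Stop when $p=N$ or after $\lceil\sqrt N/(100\ell)\rceil=O(N^{3/2})$ new records, and choose any admissible frame. If the trajectory produces no further record before this happens, choose any admissible frame as well. The keys vanish at all records. By Proposition \ref{prop:hard}, $V\ge2$ up to the stopping time, or forever if there is none. For $F$, this means $V\ge\Delta/3$.

If we stopped because of the number of records, the length is at least $\sqrt N/100$. If we stopped at $p=N$, then at each even level below $N$ some current variable moved from $0$ to absolute value at least $\delta/2$. These moves occur in disjoint time intervals. Variables of even level are gates or race coordinates, which carry no factor $\sqrt N$. So the length is at least $(N-1)\delta/4\ge\sqrt N/100$. Rescaling gives length $\gtrsim\rho\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
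(i) Let $h=1/(1+\rho^2)$ and start from $(x_0,y_{-1})=0$. In one round, announce $x_j$ and follow the ascent flow of $F(x_j,\cdot)$ from $y_{j-1}$ to a maximizer $y_j$. In the next, announce $y_j$ and follow the descent flow of $F(\cdot,y_j)$ from $x_j$ for time $h$, ending at $x_{j+1}$.

Let $d_j=F(x_j,y_j)-F(x_{j+1},y_j)$. The PL inequality gives
\[
d_j\ge(1-\exp(-2h))V(x_j,y_j)\ge\tfrac h2V(x_j,y_j).
\]
By Cauchy-Schwarz, the descent curve has length at most $\sqrt{hd_j}$. So \eqref{eq:sand} yields $\Phi(x_{j+1})\le\Phi(x_j)-d_j/2$. Since $V(x_j,y_j)\ge\Phi(x_j)-\inf\Phi$, we obtain
\[
\Phi(x_j)-\inf\Phi\le\Delta\exp(-hj/4).
\]
Run until this bound is at most $\varepsilon/4$, and then for $\lceil1/h\rceil$ more iterations. Among these, output the pair $(x_j,y_j)$ with the smallest $d_j$. It has $d_j\le h\varepsilon/2$, and hence $V\le\varepsilon$. By $d_j\le2\Delta$, \eqref{eq:sand} and Lemma \ref{lem:flow}, every curve has length at most $\sqrt{2\Delta}$.

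(ii) Let $K\ge0$ be the largest integer with $q^{2K}\Delta/3>\varepsilon$. Then $K+1\gtrsim\log(\Delta/\varepsilon)$. Label the first $(K+1)(N-1)$ rounds by the pairs $(s,p)$ with $0\le s\le K$ and $1\le p\le N-1$, in lexicographic order.

In round $(s,p)$, first record the announced points. Then fix all remaining directions of the stages before $s$, and those of stage $s$ and level $p$. At the announced points, all current and hidden variables are now exactly zero for every admissible frame.

Consider a curve in a slice $\R^n\times\{y^i\}$. The maximizer's current and hidden variables vanish on the slice. Within distance $2\ell$ of the recorded points, the minimizer's hidden variables lie in $[-\delta,\delta]$. By Lemma \ref{lem:hide}, all admissible frames give the same restriction of $F^\circ$ to the slice there. The same holds for slices $\{x^i\}\times\R^m$. By locality and induction on the records, the protocol behaves identically for all admissible frames throughout the round.

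The number of records in these rounds is bounded in terms of $B$, $N$ and $K$, so a large $d$ suffices. Any further ambient coordinates are left unused. If the protocol stops within these rounds, record its output and choose an admissible frame. The keys of stage $K$ have not been fixed, so they vanish at the output. By Proposition \ref{prop:hard}, the gap of $F$ there is at least $q^{2K}\Delta/3>\varepsilon$. Hence more than $(K+1)(N-1)\gtrsim\rho^2\log(\Delta/\varepsilon)$ rounds are necessary.
\end{proof}

\end{document}
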